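# With $n$ Time Preferences and $T$ Generations, the Best Share Guaranteed to Every Generation Is $\Theta(\log^{(n-1)}T\,/\,T)$

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that adds up objectives with different discount factors disagrees with its later selves, or generations. Pitis (2023) proposed $N$-step commitment and historical discounting as compromises meant to leave each generation close to its own optimum. This paper determines how close any policy can come. With $n\ge2$ nonnegative objectives, discount factors $\gamma_1<\dots<\gamma_n$ and $T$ generations, the largest fraction of its optimum that can be guaranteed to every generation is

$$(1+o(1))\,\frac{\log^{(n-1)}T}{(1-\gamma_1/\gamma_2)\,T},$$

where $\log^{(k)}$ is the $k$-fold logarithm. The impossibility covers all randomized, history dependent policies. It is matched by a policy that remembers which objective is in charge and hands over control at random. Both ingredients are needed. Deterministic policies guarantee exactly $(\gamma_1/\gamma_n)^{(T-1)/2}$, and randomized policies on Pitis's expanded state space guarantee at most $e^{-\Omega(\sqrt T)}$. Exact answers are also obtained for state-action dependent discounts and, as $T\to\infty$, for objectives that share one reward.

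## 1 Introduction

Since Strotz [13], a decision maker with non-exponential discounting has been modeled as a sequence of selves with conflicting plans. Such conflict is unavoidable when principals with different discount factors are aggregated [7, 16]. Pitis [12] proved this for Markov decision processes (MDPs), and restored consistency by carrying one weight per objective in the state. Because that solution gives the first generation permanent control, he also proposed two ways of relaxing it, $N$-step commitment and historical discounting. Their stated aim is to preserve nearly all the value of every decision maker. The support offered is an informal argument and one example.

This paper asks how much of that aim is attainable, by those schemes or by any other. We compare what each generation receives with what it would receive if it could dictate the future, and seek the best ratio that can be promised to all generations at once. The ratio tends to zero as soon as two discount factors differ. Its rate depends on the *number* of distinct discount factors, each of which adds one logarithm. The results are as follows.

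| Setting | Best guaranteed share | Theorem |
|---|---|---|
| Deterministic policies | exactly $(\gamma_1/\gamma_n)^{(T-1)/2}$ | 1 |
| All policies | $\sim\log^{(n-1)}T\big/\big((1-\gamma_1/\gamma_2)T\big)$ | 2, 3 |
| Randomized Markov policies | at most $e^{-\Omega(\sqrt T)}$ | 4 |
| All policies, state-action dependent discounts | exactly $1/T$ | 5 |
| All policies, one shared reward | tends to the most patient objective's weight | 6 |

Section 2 gives an example. Section 3 defines the guarantee and proves the impossibility, and Section 4 constructs the matching policy. Section 5 draws the consequences for the schemes of [12], treats two variants of the model, and reviews related work. Section 6 concludes.

## 2 Motivation: The Quitter's Quandary

We borrow two objectives from the procrastination example of [12]: `play`, with discount factor $0.5$, and `work`, with discount factor $0.9$. Nothing happens until day 20. On that day the agent either quits a project, which pays $1$ to `play`, or finishes it, which pays $(5/9)^{10}$ to `work`. Each generation receives the following fraction of its own optimum.

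| Policy | Day 0 | Day 20 |
|---|---|---|
| Quit | $0.003$ | $1$ |
| Finish | $1$ | $0.003$ |
| Toss a fair coin | $0.501$ | $0.501$ |

A coin settles one conflict well. Now suppose, informally, that there are about $T$ chances to quit, and that each tempted generation cares only about quitting promptly. To give each of them a share $\alpha$, the agent must quit at a rate of order $\alpha$. The project then survives with probability $e^{-\Theta(\alpha T)}$. The first generation needs this to be at least $\alpha$, so $\alpha=O(\log T/T)$.

With a third objective, each temptation can itself be a long project with temptations of its own. Such a project rarely survives, so it must be started at the higher rate $\alpha e^{\Theta(\alpha T)}$. The outer project's chance of survival is now doubly exponentially small, and $\alpha=O(\log\log T/T)$. We will make this argument rigorous and show that no MDP is asymptotically worse.

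## 3 Impossibility of Serving Every Generation

**Notation.** A *$T$-step MDP* has finitely many states and actions and a fixed initial state. Each state has a date $t\in\{0,\dots,T-1\}$, transitions advance the date by one, and the process ends after the action at date $T-1$. Adding an absorbing state with zero reward makes it an ordinary infinite-horizon MDP.

There are $n\ge2$ objectives, with rewards $r_i(s,a)\ge0$ and constant discount factors $0<\gamma_1<\dots<\gamma_n<1$. Objectives with equal discount factors can be merged. We put $\lambda_i=\gamma_i/\gamma_{i+1}$ and $\rho=\max_i\lambda_i<1$.

Policies $\Pi$ may be randomized and history dependent. The expected discounted reward of objective $i$ from state $s$ is $V_i(s,\Pi)$, and its maximum over $\Pi$ is $V_i^*(s)$. Logarithms are natural, and $\log^{(0)}T=T$. Asymptotics are for $T\to\infty$ with the discount factors fixed.

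### 3.1 Measuring each generation's share

As in [12], the aggregate value is a weighted sum of individual values [6]. We take the weights to be positive and the same for all generations, and absorb them into the rewards:

$$V_\Sigma(s,\Pi)=\sum_iV_i(s,\Pi),\qquad V^*_\Sigma(s)=\max_\Pi V_\Sigma(s,\Pi).$$

The generation that acts after history $h$ evaluates the continuation policy $\Pi|h$, discounting from its own date.

**Definition 1.** For $\alpha\in[0,1]$, a policy $\Pi$ is *$\alpha$-fair* if

$$V_\Sigma(s,\Pi|h)\ge\alpha V^*_\Sigma(s)$$

for every history $h$ that has positive probability under $\Pi$, where $s$ is the last state of $h$. The *guaranteed share* $\alpha^*(T)$ is the supremum of those $\alpha$ for which every $T$-step MDP has an $\alpha$-fair policy.

**Remark 3.1.1.** Fairness is unchanged if each generation rescales its own utility. It needs a common zero but no common unit, so it avoids the comparability question raised in [12, Remark 4.1]. Measuring a party against its ideal payoff follows Kalai and Smorodinsky [8].

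### 3.2 Deterministic policies

**Theorem 1 (Deterministic share).** *For deterministic policies, the guaranteed share is exactly $(\gamma_1/\gamma_n)^{(T-1)/2}$.*

*Proof.* Let $\tau=(T-1)/2$ and $b=(\gamma_1/\gamma_n)^\tau$. Consider an MDP whose only choice comes at the last date, between paying $1$ to objective $1$ and paying $b$ to objective $n$. The first option gives the first generation share $b$. The second gives the last generation share $b$.

Conversely, in any MDP, take a deterministic policy that is optimal from every state for the undiscounted reward $\sum_i\gamma_i^{t-\tau}r_i(s_t,a_t)$. From date $t$ it maximizes $\sum_i\gamma_i^{t-\tau}V_i$. The smallest of these weights is at least $b$ times the largest. Since all values are nonnegative, the policy is $b$-fair. ∎

### 3.3 Impossibility result

**Theorem 2 (Impossibility).** *For every $\varepsilon\in(0,1/8)$ and all large $T$, there is a $T$-step MDP in which no policy is $\alpha$-fair for*

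$$\alpha=(1+4\varepsilon)\frac{\log^{(n-1)}T}{(1-\lambda_1)T}.$$

*The MDP has deterministic transitions, at most two actions per state and $O(T^n)$ states.*

*Sketch of Proof.* See Appendix A.1 for the full argument. The agent starts on a project for objective $n$. A project for objective $i\ge2$ can be abandoned, at almost any date, for one that serves objective $i-1$. Prizes are set so that the current generation strongly prefers to switch, while the generation that began the project strongly prefers to finish. If projects of type $i-1$ are finished with probability at most $F$, fairness forces projects of type $i$ to be abandoned at a rate of about $(1-\lambda_{i-1})\alpha/F$ or more. Applying this $n-1$ times leaves the first generation with less than $\alpha$. ∎

**Remark 3.3.1.** It follows that no positive share can be guaranteed over all finite, infinite-horizon MDPs, however close the distinct discount factors are.

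**Remark 3.3.2.** The order of the bound does not rely on large rewards. The prizes in the construction span a ratio of $e^{O(T)}$. Scale them into $(0,1]$, and replace a prize $b$ for objective $i$ by a unit reward delayed by a further $\lceil\log b/\log\gamma_i\rceil=O(T)$ steps. Each outcome's value changes by a factor in $[\gamma_1,1]$, so shares grow by at most a factor $1/\gamma_1$. The bound $O(\log^{(n-1)}T/T)$ therefore holds for deterministic MDPs with rewards in $\{0,1\}$.

## 4 Meeting the Bound with Randomized Handovers

### 4.1 Possibility Result

A *handover policy* keeps one index $i\in\{1,\dots,n\}$, the objective in charge. At each state it first updates the index, possibly at random. It then plays an action that is optimal for the objective now in charge.

**Theorem 3 (Possibility).** *For every $\varepsilon\in(0,1/8)$ and all large $T$, every $T$-step MDP has a handover policy that is $\alpha$-fair for*

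$$\alpha=(1-4\varepsilon)\frac{\log^{(n-1)}T}{(1-\lambda_1)T}.$$

*This remains true if $V_\Sigma^*$ in Definition 1 is replaced by the larger benchmark $\sum_iV_i^*$.*

*Sketch of Proof.* See Appendix A.2 for the full argument. Objective $i$ is promised a fraction of its *lead* over the more patient objectives. Once that lead is gone, nothing is owed and control can pass freely. While it lasts, the current generation can be satisfied either by $i$ or by a small chance of handing over to a less patient objective. Costly handovers thus go in one direction only, and this limits the recursion to $n-1$ levels. A convex potential gives the exact rate of handovers from objective $2$ to objective $1$, which fixes the leading constant. ∎

**Corollary 1.** $\displaystyle\alpha^*(T)=(1+o(1))\frac{\log^{(n-1)}T}{(1-\gamma_1/\gamma_2)T}$.

**Remark 4.1.** The handover probabilities are explicit once the $n$ single-objective MDPs have been solved. For the discount factors of Section 2, the guaranteed share is asymptotic to $2.25\log T/T$, against $(5/9)^{(T-1)/2}$ without randomization.

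### 4.2 Randomization Needs Memory

Call a policy *Markov* if its action distribution depends only on the current state, which includes the date.

**Theorem 4 (Markov share).** *There is $c>0$ such that, for all large $T$, some $T$-step MDP has no $e^{-c\sqrt T}$-fair Markov policy.*

The proof is in Appendix A.3. Plans that serve different objectives can cross at many states, and a Markov policy forgets at each crossing which plan it was following.

## 5 Discussion and Related Work

### 5.1 N-Step Commitment and Historical Discounting

The state expansion of [12] stores factors $y_i$ that are multiplied by $\gamma_i/\gamma_\Sigma$ at each step, where $\gamma_\Sigma$ is an aggregate discount. $N$-step commitment resets these factors periodically. Historical discounting moves them toward the current generation's weights at a rate $1-\eta$.

With constant discounts, the factors in all three schemes depend only on the date. Theorem 4 therefore applies for every $N$ and $\eta$, and for every rule that selects actions from the expanded state, Boltzmann rules included. Under deterministic selection, Theorem 1 applies as well.

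The policy that attains Theorem 1 is the dynamically consistent aggregation of [12], started from the weights $\gamma_i^{-(T-1)/2}$. In the worst case, then, no deterministic relaxation of consistency improves on consistency with well-chosen initial weights. None of this contradicts a theorem of [12], but it shows that the informal aim stated there cannot be met in general.

### 5.2 Extension to State-Action Dependent Discounts

The model of [12] also allows discounts $\gamma_i(s,a)$. The objectives then have no fixed order of patience, and two of them suffice to remove every logarithm.

**Theorem 5.** *Over $T$-step MDPs with arbitrary discounts $\gamma_i(s,a)\in(0,1)$, the guaranteed share is exactly $1/T$, for every $n\ge2$ and every $T$.*

The proof is in Appendix A.4. The optimal policy picks its dictator by reservoir sampling [14].

### 5.3 Objectives That Share a Reward

Suppose that $r_i=w_ir$ for one reward $r\ge0$ and fixed weights $w_i>0$ that sum to $1$. A constant share is now possible, but in the limit no compromise improves on ignoring all objectives except the most patient.

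**Theorem 6.** *With a shared reward, a policy that is optimal for objective $n$ from every state is $w_n$-fair. For every $\alpha>w_n$ and all large $T$, some $T$-step MDP with a shared reward has no $\alpha$-fair policy.*

The proof, in Appendix A.5, adapts to randomized policies the unraveling that O'Donoghue and Rabin [11] found for sophisticated agents with immediate rewards.

### 5.4 Related Work

**Planning with several discount factors.** Feinberg and Shwartz [4] and, more recently, Bahmani et al. [2] study how to maximize a sum of differently discounted values. In our terms they optimize for the first generation alone.

**Time-inconsistent planning.** Kleinberg and Oren [9] and Kleinberg, Oren and Raghavan [10] bound the loss of naive and sophisticated present-biased agents relative to an unbiased optimum, and find exponential gaps. These are the closest worst-case results we know. They analyze specified behaviors against one benchmark, whereas Corollary 1 optimizes over all policies against every generation's benchmark.

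**Intergenerational welfare.** Caplin and Leahy [3] and Feng and Ke [5] ask how a planner who respects all selves or generations should discount. Their criteria are Paretian and impose no floor on any generation's share.

**Constraints at every history.** Backward induction on promised values is standard in repeated games [1]. Zhang, Cheng and Conitzer [15] compute optimal MDP policies subject to a participation constraint at every history. Our proof of Theorem 3 uses promises of this general kind to bound how demanding such constraints can be while always remaining feasible.

## 6 Conclusion and Future Work

Diverse time preferences limit what any policy can promise to all generations. We have found that limit up to a factor $1+o(1)$, and shown that approaching it requires both randomization and memory.

The result is a worst-case asymptotic, and for $n\ge3$ its convergence is very slow. Bounds that are uniform in $n$, $T$ and the discount factors would be useful. It also remains open whether the exponent $\sqrt T$ in Theorem 4 can be improved, and whether fewer than $n$ memory states can attain the optimal rate.

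## A Proofs

### A.1 Proof of Theorem 2

Let $\delta=T^{-2}$, and let $K=O(\log T)$ be the least integer with $\rho^K\le\delta^2$. In this proof we label the generation at date $t$ by $k=T-1-t$, so labels count down to $0$.

**The MDP.** A *project* is a triple $P=(i,u,b)$, with type $i$, start $u$ and prize $b$. A state consists of $k$ and the current project. The initial project is $(n,T-1,1)$.

- The action `keep` is always available and leaves the project unchanged.
- If $i\ge2$ and $k\le u-K$, the action `switch` is also available. It replaces $P$ by its *child* $P_k=(i-1,\;k,\;b\lambda_{i-1}^{-k}/\delta)$.

The action at $k=0$ *completes* the resulting project and pays its prize to the objective named by its type. All other rewards are zero. A state is determined by $k$ and at most $n-1$ switching times, so there are $O(T^n)$ states.

Generation $k$ values the completion of $P$ at $v_k(P)=\gamma_i^kb$. Hence

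$$v_k(P_j)=\lambda_{i-1}^{\,k-j}\,v_k(P)/\delta.\tag{1}$$

If $k\ge u$, then $k-j\ge K$ for every child $P_j$, and so $v_k(P_j)\le\delta v_k(P)$. Iterating gives

$$v_k(Q)\le\delta\,v_k(P)\quad\text{for every proper descendant }Q\text{ of }P\text{ and every }k\ge u.\tag{2}$$

Suppose that an $\alpha$-fair policy exists, and fix it. Consider the positive-probability histories at which a project of type $i$ and start at least $u$ has just begun. Let $f_i(u)$ be the largest conditional probability, over these histories, that this project is completed. Put $f_i(u)=0$ if there is no such history.

**Lemma 1.** *Let $i\ge2$, $u'\ge0$ and $u\ge u'+2K$. If $F>0$ and $f_{i-1}(u')\le F$, then*

$$f_i(u)\le\Big(1+\frac{(1-\lambda_{i-1})(\alpha-\delta)}{F}\Big)^{-(u-u'-2K)}.$$

*Proof.* Write $\lambda=\lambda_{i-1}$. Condition on a history at which a project $P$ of type $i$ and start at least $u$ has just begun. Let $A$ be the probability that $P$ is completed. We may assume $A>0$.

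Let $q_j$ be the probability that generation $j$ switches from $P$ to $P_j$. For $k\le u-K$, generation $k$ inherits $P$ with probability $A_k=A+\sum_{j\le k}q_j>0$. Define

$$y_k=\sum_{j=u'}^{k}\lambda^{k-j}q_j,\qquad\Phi_k=A_k-y_k\in[A,1].$$

Take $u'+K\le k\le u-K$. On inheriting $P$, generation $k$ could secure $B=v_k(P_k)$. By (1) and (2), each of the following outcomes is worth at most $\delta B$ to it:

- the completion of $P$;
- the completion of a child $P_j$ with $j<u'$;
- the completion of a proper descendant of a child $P_j$ with $j\le k$.

The remaining outcomes are the children $P_j$ with $u'\le j\le k$. Each is worth $\lambda^{k-j}B$ and, once begun, is completed with probability at most $F$. Fairness therefore gives $\alpha\le\delta+Fy_k/A_k$, and so $y_k\ge(\alpha-\delta)\Phi_k/F$.

For $k<u-K$ we have $A_{k+1}=A_k+q_{k+1}$ and $y_{k+1}=\lambda y_k+q_{k+1}$. Thus

$$\Phi_{k+1}=\Phi_k+(1-\lambda)y_k\ge\Big(1+\frac{(1-\lambda)(\alpha-\delta)}F\Big)\Phi_k.$$

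Apply this for $k=u'+K,\dots,u-K-1$, and use $\Phi_{u'+K}\ge A$ and $\Phi_{u-K}\le1$. ∎

**Iterating the lemma.** Let $D=\lfloor\varepsilon T/n\rfloor$ and $u_i=T-1-(n-i)D$ for $2\le i\le n$. We show by induction that, for large $T$,

$$f_i(u_i)\le\big(\log^{(n-i)}T\big)^{-(1+\varepsilon)}.\tag{3}$$

For $i=2$, apply Lemma 1 with $u'=0$ and $F=1$. Since $u_2-2K\ge(1-\varepsilon)T$, $\alpha\to0$ and $\delta=o(\alpha)$,

$$-\log f_2(u_2)\ge(1-o(1))(1-\varepsilon)(1+4\varepsilon)\log^{(n-1)}T\ge(1+\varepsilon)\log^{(n-1)}T.$$

This is (3) for $i=2$.

For $i\ge3$, put $Y=\log^{(n-i+1)}T$, so that $Y\to\infty$ and $Y\le\log T$. Apply Lemma 1 with $u'=u_{i-1}$ and $F=Y^{-(1+\varepsilon)}$. The quantity $x=(1-\lambda_{i-1})(\alpha-\delta)Y^{1+\varepsilon}$ tends to $0$. It is eventually at least $Y^{1+\varepsilon}/T$, because $\alpha T\to\infty$. Hence

$$-\log f_i(u_i)\ge(D-2K)\frac x2\ge\frac{\varepsilon}{4n}Y^{1+\varepsilon}\ge(1+\varepsilon)Y,$$

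which proves (3).

Taking $i=n$ shows that the initial project is completed with probability at most $T^{-1-\varepsilon}$. By (2), the first generation's share is at most $T^{-1-\varepsilon}+\delta<\alpha$. This contradicts fairness. ∎

### A.2 Proof of Theorem 3

Write $\lambda=\lambda_1$ and $U(s)=\sum_iV_i^*(s)$. In this proof, *fair* means $\alpha$-fair against the benchmark $U$.

We will form lotteries over policies that start at the same state. At a later history, the value of such a lottery is a convex combination of the values of the components that reach that history. So if all components are fair to later generations, the lottery is too.

**Constants.** Put

$$c=\tfrac12(1-\rho)(\varepsilon/2)^n,\qquad\beta=\frac{\alpha}{1-3\varepsilon},\qquad\nu=\beta\lambda.$$

Define rates $\theta_i$ and shares $m_i$ by

$$\theta_1=0,\qquad\theta_2=\beta(1-\lambda),\qquad m_i=\lambda c^2e^{-\theta_iT},\qquad\theta_i=\frac{2\alpha}{m_{i-1}}\quad(i\ge3).$$

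We claim that $\theta_iT\le(1-\varepsilon)\log^{(n+1-i)}T$ for $2\le i\le n$ and large $T$. For $i=2$ this follows from $1-4\varepsilon\le(1-\varepsilon)(1-3\varepsilon)$. Suppose it holds for some $i$ with $2\le i<n$, and put $Y=\log^{(n-i)}T$. Then $\alpha T=O(\log Y)$, so

$$\theta_{i+1}T=\frac{2\alpha T}{\lambda c^2}\,e^{\theta_iT}=O(Y^{1-\varepsilon}\log Y)\le(1-\varepsilon)Y.$$

This proves the claim, and in particular $m_n\ge\lambda c^2T^{-(1-\varepsilon)}$. The same recursion shows that the $\theta_i$ increase, since $\alpha T\to\infty$. For large $T$, therefore,

$$\alpha\le\varepsilon,\qquad\nu\le1,\qquad m_1\ge\dots\ge m_n\ge2\alpha.\tag{4}$$

**Leads.** At each state define

$$L_i=V_i^*-\sum_{j>i}V_j^*,\qquad\ell_i=\max\Big\{0,\;V_i^*-\sum_{j>i}\frac{\gamma_j}{\gamma_i}V_j^*\Big\}.$$

If $\ell_i>0$, then $L_i\ge\ell_i$.

Let $a_i$ be an optimal action for objective $i$ at $s$, and let $s'$ be the random next state. We have $r_i(s,a_i)+\gamma_i\mathbb EV_i^*(s')=V_i^*(s)$, and $\gamma_j\mathbb EV_j^*(s')\le V_j^*(s)$ for every $j$. It follows that

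$$r_i(s,a_i)+\gamma_i\,\mathbb E\,\ell_i(s')\ge L_i(s).\tag{5}$$

**Lemma 2.** *Let $U(s)>0$, and suppose that $\ell_i(s)>0$ or $i=n$. There is an index $j=j(s,i)\le i$ with $L_j(s)\ge cU(s)$. If $j=1<i$, then also $L_1(s)\ge(1-\varepsilon)U(s)$.*

*Proof.* Let $R_j=\sum_{l\ge j}V_l^*(s)$, so that $R_1=U$ and $L_j=R_j-2R_{j+1}$. The hypothesis gives $R_{i+1}\le\rho V_i^*$. Hence $L_i\ge(1-\rho)V_i^*\ge(1-\rho)R_i/2$.

Let $j$ be the least index below $i$ with $R_{j+1}\le(\varepsilon/2)R_j$, and let $j=i$ if there is none. Then $R_j\ge(\varepsilon/2)^{j-1}U$. If $j<i$, we also have $L_j\ge(1-\varepsilon)R_j$. Both claims follow. ∎

**Promises.** For $x\ge0$ and $y>0$ let $G(x,y)=x^{1+\nu}y^{-\nu}$, and let $G(0,0)=0$. This function is the perspective of $x^{1+\nu}$. It is therefore convex and positively homogeneous, and hence subadditive. It increases in $x$ and decreases in $y$.

We prove the following statement by induction on $k$.

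> For each state $s$ with $k$ actions remaining and each $i$, there is a fair policy $\Pi_i(s)$ from $s$ such that
> $$V_i(s,\Pi_i(s))\ge e^{-\theta_ik}\cdot\begin{cases}\ell_i(s),&i\ne2,\\G(\ell_2(s),U(s)),&i=2.\end{cases}\tag{6}$$

The statement is trivial if $k=0$ or $U(s)=0$. Otherwise, let $\Omega_i$ be the policy that plays $a_i$ and then follows $\Pi_i(s')$. Each $\Omega_i$ is fair to all later generations. We will choose $\Pi_i(s)$ as a lottery over these policies, so only (6) and fairness at $s$ need checking. Quantities written without an argument are evaluated at $s$.

*Values of the $\Omega_i$.* For $i\ne2$, the induction hypothesis and (5) give

$$V_i(s,\Omega_i)\ge e^{-\theta_i(k-1)}L_i.\tag{7}$$

For $i=2$, suppose that $L_2>0$. Write $r=r_2(s,a_2)$, let $s'$ follow $a_2$, and set

$$z=\frac{r+\gamma_1\mathbb EU(s')}{U}.$$

Summing the Bellman inequalities of the $n$ objectives gives $z\le1$, and $V_2^*>0$ gives $z>0$. Also $r+\gamma_2\mathbb EU(s')\le zU/\lambda$. Using $r=G(r,r)$, subadditivity and (5), we obtain

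$$\begin{aligned}V_2(s,\Omega_2)&\ge e^{-\theta_2(k-1)}\,G\big(r+\gamma_2\mathbb E\ell_2(s'),\;r+\gamma_2\mathbb EU(s')\big)\\&\ge e^{-\theta_2(k-1)}\,G(L_2,U)\,(\lambda/z)^\nu.\end{aligned}\tag{8}$$

Fairness to the next generation also gives

$$V_\Sigma(s,\Omega_2)\ge r+\gamma_1\alpha\,\mathbb EU(s')\ge\alpha zU.\tag{9}$$

By (7), (8) and $\nu\le1$, for every $j$,

$$L_j\ge cU\quad\Longrightarrow\quad V_\Sigma(s,\Omega_j)\ge m_jU.\tag{10}$$

In that event $\Omega_j$ is fair, by (4). Finally, the inequality $\log(\lambda/z)\ge1-z/\lambda$ gives

$$e^{-\beta(1-z)}(\lambda/z)^\nu\ge e^{-\beta(1-z)+\beta(\lambda-z)}=e^{-\theta_2}.\tag{11}$$

*Case 1: $\ell_i=0$.* Let $\Pi_i(s)=\Omega_{j(s,n)}$. It is fair by (10), and (6) is trivial.

In the remaining cases $\ell_i>0$, and we write $j=j(s,i)$.

*Case 2: $j=i$.* Let $\Pi_i(s)=\Omega_i$, which is fair by (10). Inequality (6) follows from (7) if $i\ne2$, and from (8) and (11) if $i=2$.

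*Case 3: $j<i$ and $i\ge3$.* Follow $\Omega_j$ with probability $p=\alpha/m_{i-1}\le1/2$, and follow $\Omega_i$ otherwise. By (4) and (10), the current generation receives at least $pm_jU\ge\alpha U$. Since $1-p\ge e^{-2p}=e^{-\theta_i}$, inequality (7) gives (6).

*Case 4: $j=1$ and $i=2$.* Follow $\Omega_1$ with probability $p=\alpha(1-z)/(1-2\varepsilon)$, and follow $\Omega_2$ otherwise. By (7) and Lemma 2, $V_\Sigma(s,\Omega_1)\ge(1-\varepsilon)U$. Together with (9) and $\alpha\le\varepsilon$, this shows that the current generation's share is at least

$$p(1-\varepsilon)+(1-p)\alpha z\ge\alpha z+p(1-2\varepsilon)=\alpha.$$

Moreover, $1-p\ge e^{-p/(1-p)}\ge e^{-\beta(1-z)}$. So (8) and (11) give (6).

This completes the induction. Any of the policies $\Pi_i$ at the initial state is a fair handover policy. ∎

### A.3 Proof of Theorem 4

Only objectives $1$ and $2$ receive rewards. Let $\lambda=\lambda_1$, and let $m=\Theta(\sqrt T)$ be the largest integer with $\lambda^{T-2}\le2^{-4m^2}$. Put $\mu=2^{-m}$.

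The last $2m$ steps take place on a grid, where state $(x,y)$ has date $T-2m+x+y$. The action `right` increases $x$ by one, and `up` increases $y$ by one. If the last action leads to $(x,y)$, it pays $\mu^y$ to objective $1$ and $\mu^{2m+x}$ to objective $2$. There are no other rewards.

The initial state moves at random to the head of one of $2m-1$ corridors, which contain no choices. There is one corridor for each $(x,y)$ with $xy=0$ and $0\le x,y<m$, and it enters the grid at that state on the appropriate date. All these states are reached with positive probability under every policy.

Let $\pi(x,y)$ be the probability with which a Markov policy plays `right`. Since $\prod_{0\le x,y<m}\pi(x,y)(1-\pi(x,y))\le4^{-m^2}$, one of two cases holds.

*Some row $y<m$ has $\prod_{x<m}\pi(x,y)\le\mu$.* From $(0,y)$, the policy avoids `up` with probability at most $\mu$. Any use of `up` multiplies objective $1$'s payoff by $\mu$, so $V_1\le2\mu V_1^*$ at this state. There we also have $V_2^*/V_1^*\le\lambda^{-2m}\mu^m\le\mu$ for large $m$. This generation's share is at most $3\mu$.

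*Some column $x<m$ has $\prod_{y<m}(1-\pi(x,y))\le\mu$.* Consider the generation at date $1$, at the head of the corridor to $(x,0)$. The same reasoning gives $V_2\le2\mu V_2^*$. There we also have $V_1^*/V_2^*\le\lambda^{T-2}\mu^{-3m}\le\mu$. Again the share is at most $3\mu$.

In both cases some generation's share is at most $3\cdot2^{-m}=e^{-\Omega(\sqrt T)}$. ∎

### A.4 Proof of Theorem 5

*A $1/T$-fair policy.* At date $t$, with independent probability $1/(t+1)$, install the current generation's optimal plan. Otherwise continue the installed plan. The plan of generation $t$ is installed and never replaced with probability

$$\frac1{t+1}\prod_{u=t+1}^{T-1}\frac u{u+1}=\frac1T.$$

These coins are independent of the past and of the transition randomness. Since rewards are nonnegative, the policy is $1/T$-fair.

*Optimality.* Only objectives $1$ and $2$ receive rewards. There are two actions, $1$ and $2$. Action $i$ has discount $1/2$ for objective $i$ and discount $\xi$ for the other objective. The state records the date, the last action, and the date at which the current run of equal actions began. If the final run consists of action $i$ and begins at date $u$, the last step pays $M^u$ to objective $i$, where $M>1$. There are no other rewards.

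Generation $t$ can force $u=t$, which is worth $B=2^{-(T-1-t)}M^t$ to it. An outcome with $u<t$ is worth at most $B/M$. An outcome with $u>t$ is discounted by $\xi$ at date $u-1\ge t$, so it is worth at most $\xi(2M)^TB$.

An $\alpha$-fair policy therefore has $\Pr(u=t)\ge\alpha-1/M-\xi(2M)^T$ for every $t$. These $T$ probabilities sum to $1$. Letting $\xi\to0$ and then $M\to\infty$ shows that no share above $1/T$ can be guaranteed. ∎

### A.5 Proof of Theorem 6

For every policy, $V_n\le V_\Sigma\le V_n/w_n$. This proves the first claim.

Now let $\alpha>w_n$. The function $d(k)=\sum_iw_i(\gamma_i/\gamma_n)^k$ decreases from $1$ to $w_n$. Choose $K\ge1$ and $B>1$ with $d(K)B<\alpha$, and put $p_0=(\alpha-d(K)B)/2$. Then choose $g>1$ so close to $1$ that

$$\alpha g^{-K}-d(K)B\ge p_0\qquad\text{and}\qquad g^K\big(B-p_0(B-1)\big)\le B.$$

In the MDP, the agent may wait or stop at each date $t$. Stopping pays $r=(g/\gamma_n)^t$, and nothing is paid afterward. In units of the value of stopping at once, generation $t$ values stopping at date $\tau\ge t$ at $g^{\tau-t}d(\tau-t)$.

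Suppose that a policy is $\alpha$-fair, and let $\tau$ be its stopping date, with $\tau=\infty$ if it never stops. For each $t<T$ with $\Pr(\tau\ge t)>0$, set

$$W_t=\mathbb E\big[g^{\tau-t}\mathbf 1\{\tau<\infty\}\mid\tau\ge t\big].$$

Set $W_t=0$ for all other $t$.

We show by backward induction that $W_t\le B$. Let $t<T$ have $\Pr(\tau\ge t)>0$, and put $p=\Pr(\tau<t+K\mid\tau\ge t)$. Fairness and $W_{t+K}\le B$ give $\alpha\le g^K(p+d(K)B)$, so $p\ge p_0$. Hence

$$W_t\le g^K\big(p+(1-p)B\big)\le B.$$

The first generation thus receives at most $B$, while stopping at the last date would give it at least $w_ng^{T-1}$. For large $T$ this contradicts fairness. ∎
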